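# THE SIZE OF A COMPLETE SYSTEM OF FEASIBLE REGION REDUCTION CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Myung and Tcha derive cuts for the simple plant location problem from its efficient region, the convex hull of the solutions in which every customer uses its cheapest open plant. We show that this region can be much harder to describe than the unreduced polytope. With $m$ plants and a fixed number $n\ge3$ of customers, the unreduced polytope has an extended formulation with $O(m)$ inequalities. For the efficient region, the number needed in the worst case lies between $\Omega(m^{2n/5})$ and $O(m^{n/2})$, and it is $\Theta(m^{3/2})$ for three customers. Independent costs with a common continuous distribution need $\Omega((m/\log m)^{n/3})$ inequalities with high probability. If the number of open plants is prescribed, the worst-case exponent is $n/2+O(1)$.

## 1. Introduction

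The simple plant location problem (SPLP) with plants $I=\{1,\dots,m\}$ and customers $J=\{1,\dots,n\}$ is the program

$$
\begin{aligned}
(P)\qquad \min\quad&\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i\\
\text{s.t.}\quad&\sum_{i\in I}x_{ij}=1,&&j\in J,&&(1)\\
&0\le x_{ij}\le y_i,&&i\in I,\ j\in J,&&(2)\\
&y_i\in\{0,1\},&&i\in I,&&(3)
\end{aligned}
$$

where $f_i\ge0$ is the cost of opening plant $i$ and $c_{ij}\ge0$ is the cost of serving customer $j$ from it. Let $F$ be the convex hull of the feasible solutions. As in [13], we assume that the $m$ costs of each customer are distinct.

Myung and Tcha [13] strengthen the linear relaxation of $(P)$ by *feasible region reduction cuts* (FRRC's), which discard some feasible solutions but keep an optimal one. For a nonempty $S\subseteq I$, let $v^S$ be the solution that opens $S$ and sends each customer to its cheapest plant in $S$. Their cuts are valid inequalities for the *efficient region*
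$$\widehat F=\operatorname{conv}\{v^S:\emptyset\ne S\subseteq I\}.$$
They find its dimension, some facets and several families of cuts, and they leave its full facial structure open.

The same polytope arises in plant location with customer preferences [9], for which Cánovas et al. [4] and Vasilyev et al. [17] give further inequalities. Assortment optimization with ranked preferences is closely related. There, Bertsimas and Mišić [3] give a formulation that is exact for one ranking, and Aouad et al. [1] prove hardness when the number of rankings is part of the input. Exponential bounds on formulation size are known for many polytopes; see Fiorini et al. [6] and Pelleriti and Pokutta [15]. For fixed $n$, however, $F$ has a formulation of size $O(m)$ (Proposition 7), so no reduction that also applies to $F$ can give a superlinear bound. For $\widehat F$ with fixed $n\ge3$, we know of no earlier superlinear lower bound, and of no upper bound essentially better than enumerating the $m^n$ assignments.

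This paper asks how large a family of FRRC's must be if it is to be complete. Let $\operatorname{xc}(R)$ be the least number of inequalities that describe a polytope $R$ when auxiliary variables and equations are free. Let $e(m,n)$ be the maximum of $\operatorname{xc}(\widehat F)$ over all cost matrices. Our main result, proved without any complexity assumption, is
$$\left(\frac{m}{5120\,n^2}\right)^{2n/5}\le e(m,n)\le 26n\,(3n^3m)^{n/2},\qquad n\ge3,\ m\ge2.\tag{4}$$
Thus $\widehat F$, unlike $F$, has no general description of size $\phi(n)m^{O(1)}$ for any function $\phi$. We also prove the following.

* For three customers, $e(m,3)=\Theta(m^{3/2})$.
* For fixed $n\ge3$ and independent costs with a common continuous distribution, $\operatorname{xc}(\widehat F)=\Omega((m/\log m)^{n/3})$ with high probability.
* If $n$ is large and $m$ is at least a suitable fixed power of $n$, a worst-case bound $m^{\Omega(n)}$ survives every further reduction of $\widehat F$ that does not use the fixed costs.
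* For fixed $n\ge3$ and a prescribed number of open plants, the worst-case exponent lies between $(n-1)/2$ and $n/2+3$.

Section 2 collects the known results that we use. Section 3 constructs the hard instances. Section 4 gives the formulation behind the upper bound and treats a prescribed number of plants. Section 5 states what remains open.

## 2. Extended formulations

Passing to a face or an affine image does not increase xc. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We write $[\,\cdot\,]$ for the 0-1 value of a statement.

**Theorem 1 (Balas [2])** *For polytopes $R_1,\dots,R_k$, $\operatorname{xc}(\operatorname{conv}\bigcup_lR_l)\le\sum_l(\operatorname{xc}(R_l)+1)$.*

**Theorem 2 (Yannakakis [18])** *Let $R$ be a polytope of positive dimension. If the affine functions $\ell_a$ are nonnegative on $R$ and the points $v_b$ lie in $R$, then the matrix $(\ell_a(v_b))$ has nonnegative rank at most $\operatorname{xc}(R)$.*

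**Theorem 3 (Kaibel and Weltge [10, proof of Theorem 1])** *Let $\mathcal A$ and $\mathcal B$ be families of subsets of an $N$-element set such that $|A\cap B|\ne1$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^N$ disjoint pairs.*

The next two theorems are needed only in Section 3.3. For $\theta:\{-1,1\}^N\to\mathbb R_{\ge0}$, let $\deg\theta$ be its degree as a multilinear polynomial. Let $\deg_+\theta$ be the least $k$ such that $\theta$ is a sum of nonnegative functions of at most $k$ variables each.

**Theorem 4 (Kothari et al. [11, Theorem 1.7])** *There are constants $\alpha,C>0$ with the following property. Let $q\ge N^C$ be a power of two and let $|Q|=q$. There is a map $g:Q\times Q\to\{-1,1\}$ such that, for every $\theta:\{-1,1\}^N\to\mathbb R_{\ge0}$ of mean 1, the matrix*
$$\bigl(\theta(g(\xi_1,z_1),\dots,g(\xi_N,z_N))\bigr)_{\xi,z\in Q^N}$$
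*has nonnegative rank at least $q^{\alpha(\deg_+(\theta+1)-8\deg\theta)}$.*

**Theorem 5 (Grigoriev [8], Schoenebeck [16])** *There are a positive integer $D$ and a constant $\gamma>0$ such that, for all large $N$, some system of $DN$ parity equations, each on three of $N$ variables, has the following properties. The fraction $\eta$ of violated equations is at least $1/3$ at every assignment. Some linear functional takes the value 1 on the constant 1, takes the value 0 on $\eta$, and is nonnegative on all nonnegative functions of at most $\gamma N$ variables.*

We use Theorem 3 through a direct consequence. For a finite set $Q$, a point $z\in Q^d$ and a set $A\subseteq\{1,\dots,d\}\times Q$, put
$$T_z=\{(\mu,z_\mu):1\le\mu\le d\},\qquad \varphi_A(z)=(|A\cap T_z|-1)^2.$$
Expanding the square shows that $\varphi_A$ is a sum of functions of at most two coordinates.

**Lemma 6** *Let $Z\subseteq Q^d$, and let $v(z)$, $z\in Z$, be points of a polytope $R$ of positive dimension. Suppose that for every $A$ some affine function is nonnegative on $R$ and equals $\varphi_A(z)$ at each $v(z)$. Then $\operatorname{xc}(R)\ge|Z|/2^d$.*

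**Proof:**
Let $N=d|Q|$. There are $|Z|2^{N-d}$ pairs $(A,z)$ with $A\cap T_z=\emptyset$, and $\varphi_A(z)=1$ for each. By Theorem 2, they are covered by the supports of at most $\operatorname{xc}(R)$ nonnegative rank-one summands of $(\varphi_A(z))$. Each support is a product set containing no pair with $|A\cap T_z|=1$. By Theorem 3, it covers at most $2^N$ of the disjoint pairs. □

For comparison, we record a standard construction for $F$.

**Proposition 7** $\operatorname{xc}(F)\le n!\,((n+2)m+1)$.

**Proof:**
For a partition $\Pi$ of $J$, take variables $\lambda_{iT}\ge0$ for $i\in I$ and $T\in\Pi$, subject to
$$\sum_i\lambda_{iT}=1,\qquad \sum_T\lambda_{iT}\le y_i\le1.$$
This system of bipartite matching type is totally unimodular. Put $x_{ij}=\lambda_{iT}$ for $j\in T$. Its integer points then give exactly the 0-1 solutions of $(P)$ in which the groups of customers sharing a plant are the parts of $\Pi$. Since $F$ is the hull of the 0-1 solutions and $J$ has at most $n!$ partitions, Theorem 1 gives the bound. □

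## 3. Lower bounds for $\widehat F$

### 3.1. Faces of $\widehat F$ defined by schemes

We encode the cost paid by each customer as a word of digits, and we add plants that read initial segments of two words. Encodings by initial segments were used by Künnemann [12] and by Gorbachev and Künnemann [7] in conditional time bounds for Klee's measure problem. Their reductions can place arbitrary boxes. In $\widehat F$, an open plant only bounds the customers' costs from above, so it produces interactions of one sign. We obtain the other sign by storing reversed digits and cancelling the unwanted terms in a triangular order.

Let $q\ge2$ and $Q=\{0,\dots,q-1\}$, and let $z_1,\dots,z_d$ be variables over $Q$, called *digits*. A *letter* is a digit $z_\mu$, with positive sign, or its reverse $\bar z_\mu=q-1-z_\mu$, with negative sign.

A *scheme* gives each customer $j$ a set $K_j$ of digits and a word $W_j$ of letters whose digits lie in $K_j$. Either may be empty. The *depth* of a letter is its position in its word. For $k\ne j$, let $W_{jk}$ be the longest initial segment of $W_k$ whose digits all lie in $K_j$. Given an integer $h$, we consider three conditions.

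(i) Each $K_j$ has at most $h$ digits, and the indices of the digits increase strictly along each word.

(ii) For every digit, the customers whose sets contain it form a nonempty connected graph. Here $j$ and $k$ are adjacent if the digit occurs in $W_{jk}$ or $W_{kj}$.

(iii) For any two distinct digits, either some $K_j$ contains both, or there is an $r$ such that one of them occurs with both signs at depths at most $r$ and the other occurs at depth at most $h-r$.

We now turn a scheme into costs. For each string $s$ over $Q$ we define two intervals, starting from $B(\emptyset)=[0,\frac12)$ and $G(\emptyset)=[\frac12,1)$. Split $B(s)$ into $2q$ equal half-open intervals, named from left to right
$$B(s0),\ G(s0),\ B(s1),\ G(s1),\ \dots$$
We read strings as numbers in base $q$, most significant place first. The construction has the following property.

(∗) Let $|t|\ge|s|$, and let $t'$ be the initial segment of $t$ of length $|s|$. Then $B(t)$ lies to the left of $G(s)$ if $t'\le s$, and to its right otherwise.

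There are two kinds of plants.

* The *selector* $(j,\zeta)$ is defined for each customer $j$ and each assignment $\zeta$ of values to $K_j$. Its cost for $j$ lies in $B(W_j(\zeta))$. Its cost for each $k\ne j$ lies in $G(W_{jk}(\zeta))$.
* The *probe* $(j,k,s,s')$ is defined for $j<k$ and nonempty strings with $|s|\le|W_j|$, $|s'|\le|W_k|$ and $|s|+|s'|\le h$. Its cost lies in $G(s)$ for $j$, in $G(s')$ for $k$, and in $G(\emptyset)$ for every other customer.

The total number of selectors and probes is at most
$$\left(n+\tbinom n2\tbinom h2\right)q^h.\tag{5}$$

Suppose that an instance contains, as distinct plants, all the selectors and some set of probes. Its other plants are arbitrary. Let $\pi_{jr}(z)$ be the number formed by the first $r$ letters of $W_j$. For a probe $i=(j,k,s,s')$, put
$$\chi_i(z)=[\pi_{j,|s|}(z)\le s]\,[\pi_{k,|s'|}(z)\le s'].$$
Let $\mathcal C$ be the convex cone of functions on $Q^d$ of the form
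$$\varphi(z)=\sum_j\psi_j(z|_{K_j})-\sum_i\omega_i\chi_i(z),\qquad\omega_i\ge0,\tag{6}$$
where the $\psi_j$ are arbitrary and $i$ runs over the probes present.

**Lemma 8** *Assume* (ii). *There are a face $H$ of $\widehat F$ and distinct points $v(z)\in H$, $z\in Q^d$, with the following property. For every nonnegative $\varphi\in\mathcal C$, some linear function is nonnegative on $H$ and equals $\varphi(z)$ at each $v(z)$.*

**Proof:**
First pass to the face on which $x_{ij}=0$ unless $i$ is a selector of $j$. At a vertex of this face, let $(j,\zeta^j)$ be the plant serving $j$. Every function of $\zeta^j$ is linear in $x$, since
$$\psi(\zeta^j)=\sum_\zeta\psi(\zeta)\,x_{(j,\zeta),j}.$$
The plant $(j,\zeta^j)$ is open, so each $k\ne j$ must find its own plant cheaper. By (∗),
$$W_{jk}(\zeta^k)\le W_{jk}(\zeta^j).\tag{7}$$
These are valid linear inequalities for the face. Let $H$ be the subface on which all of them are tight.

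At a vertex of $H$, the assignments $\zeta^j$ and $\zeta^k$ agree on the digits of $W_{jk}$. By (ii), there is a unique $z\in Q^d$ with $\zeta^j=z|_{K_j}$ for all $j$. An open probe attracts no customer, so (∗) gives $y_i\le\chi_i(z)$ for every probe $i$.

Conversely, given $z$, open the selectors $(j,z|_{K_j})$ and the probes with $\chi_i(z)=1$. By (∗), each customer prefers its own selector to every other open plant. This gives a vertex $v(z)$ of $H$ with $y_i=\chi_i(z)$ for every probe.

For $\varphi\ge0$ as in (6), take the linear function $\sum_j\psi_j(\zeta^j)-\sum_i\omega_iy_i$. At any vertex of $H$ associated with $z$, its value is at least $\varphi(z)\ge0$. At $v(z)$ equality holds. □

**Lemma 9** *If* (i)–(iii) *hold and all probes are present, then $\mathcal C$ contains every function of at most two digits.*

**Proof:**
*Step 1.* Let $\pi=\pi_{jr}$ and $\pi'=\pi_{kr'}$, where $r,r'\ge1$ and $r+r'\le h$. Put $a=q^r-1$ and $a'=q^{r'}-1$. Suppose that a function $\psi$ satisfies
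$$\Delta(s,s'):=\psi(s,s')-\psi(s+1,s')-\psi(s,s'+1)+\psi(s+1,s'+1)\le0$$
for $0\le s<a$ and $0\le s'<a'$. We claim that $\psi(\pi,\pi')\in\mathcal C$. This is clear if $j=k$. Otherwise, telescoping gives
$$\psi(\pi,\pi')=\psi(\pi,a')+\psi(a,\pi')-\psi(a,a')+\sum_{s<a,\ s'<a'}\Delta(s,s')\,[\pi\le s]\,[\pi'\le s'],$$
which has the form (6). In particular, $-\pi\pi'\in\mathcal C$.

*Step 2.* The set $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a linear space. It contains all functions of the digits in a single $K_j$, and hence all affine functions. We prove that $z_\mu z_\nu\in\mathcal L$ by induction on $\mu+\nu$.

We may assume that no $K_j$ contains both digits. Take occurrences of them with signs $\varepsilon,\varepsilon'\in\{-1,1\}$ and depths summing to at most $h$. Let $\pi$ and $\pi'$ be the initial segments ending at these occurrences. By (i), $\pi-\varepsilon z_\mu$ is affine in $z_1,\dots,z_{\mu-1}$, and $\pi'-\varepsilon'z_\nu$ is affine in $z_1,\dots,z_{\nu-1}$. The induction hypothesis therefore gives
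$$\pi\pi'-\varepsilon\varepsilon'z_\mu z_\nu\in\mathcal L.$$
Adding $-\pi\pi'$ shows that $-\varepsilon\varepsilon'z_\mu z_\nu\in\mathcal C$. By (iii), both values of $\varepsilon\varepsilon'$ are available, so $z_\mu z_\nu\in\mathcal L$. Thus $\mathcal L$ contains all quadratic polynomials.

*Step 3.* Consider any function of two digits that lie in no common $K_j$, and choose $\pi,\pi'$ as in Step 2. The last places of $\pi$ and $\pi'$ determine the two digits, so the function can be written as $\psi(\pi,\pi')$. For large $M$, Step 1 applies to $\psi(\pi,\pi')-M\pi\pi'$. By Step 2, $M\pi\pi'\in\mathcal C$. Their sum lies in $\mathcal C$. □

**Theorem 10** *If an instance contains all selectors and probes of a scheme with $d$ digits satisfying* (i)–(iii), *then $\operatorname{xc}(\widehat F)\ge(q/2)^d$.*

**Proof:**
By Lemma 9, every $\varphi_A$ lies in $\mathcal C$. Lemma 8 then allows us to apply Lemma 6 with $R=H$ and $Z=Q^d$. □

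**Example 3.1.** Let $n=d=3$ and $h=2$. With indices modulo 3, take $K_j=\{z_j,z_{j+1}\}$ and $W_j=(z_j)$. Then $W_{j,j+1}=(z_{j+1})$, and any two digits lie in a common set, so (i)–(iii) hold. A selector of $j$ carries a value of $z_j$ and a guess of $z_{j+1}$. Inequality (7) says that the guess cannot be too small, since customer $j+1$ would then move to that selector.

**Example 3.2.** Let $d=n$ and $h=3$. Take $W_j=(z_j,\bar z_{j+1})$ for $j<n$ and $W_n=(z_n)$, and let $K_j$ consist of the digits of $W_j$. Again $W_{j,j+1}=(z_{j+1})$, and all other $W_{jk}$ are empty. Every digit occurs at depth 1, and every digit but $z_1$ occurs with both signs at depths at most 2. Hence (i)–(iii) hold. The first cancellation in Lemma 9 is
$$z_1z_3=-z_1(qz_2+\bar z_3)+(qz_1z_2+(q-1)z_1).$$
Step 1 supplies the first term, and the second depends only on $K_1$.

### 3.2. Worst-case and random costs

**Theorem 11** *For $n\ge3$ and $m\ge2$, $e(m,n)\ge(m/(5120n^2))^{2n/5}$. Moreover, $e(m,3)=\Omega(m^{3/2})$.*

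**Proof:**
Take $h=5$ and the scheme of Table 1. Its $2n$ digits are ordered as
$$a_1,\ a_2,\ b_2,\ a_3,\ b_3,\ \dots,\ a_n,\ b_n,\ b_{n+1}.$$

**Table 1.** A scheme with $2n$ digits

| customer $j$ | $W_j$ | $K_j$ |
|---|---|---|
| $1$ | $(a_1,\bar b_2,b_{n+1})$ | $a_1,a_2,b_2,a_3,b_{n+1}$ |
| $2\le j\le n-2$ | $(a_j,b_j,\bar b_{j+1},\bar a_{j+2})$ | $a_j,b_j,a_{j+1},b_{j+1},a_{j+2}$ |
| $n-1$ | $(a_{n-1},b_{n-1},\bar b_n)$ | $a_{n-1},b_{n-1},a_n,b_n$ |
| $n$ | $(a_n,b_n,\bar b_{n+1})$ | $a_1,b_2,a_n,b_n,b_{n+1}$ |

Condition (i) can be read from the table.

For (ii), note that $a_k$ begins $W_k$, so every other customer holding $a_k$ is adjacent to $k$. For $2\le k\le n$, the digit $b_k$ is held by $k-1$ and $k$, and it occurs in $W_{k-1,k}$. The only further holder of such a digit is customer $n$, who holds $b_2$. The digit $b_{n+1}$ is held only by 1 and $n$. Since $W_{n1}=W_1$, these two customers are adjacent for both $b_2$ and $b_{n+1}$.

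For (iii), every $b_k$ occurs with both signs at depths at most 3, and every digit except $b_{n+1}$ occurs at depth at most 2. This settles all pairs containing some $b_k$. Now consider $a_j$ and $a_k$ with $j<k$. If $k\le3$, both lie in $K_1$. If $k\ge4$, then $a_k$ occurs with both signs at depths at most 4, and $a_j$ occurs at depth 1.

By (5), the scheme needs at most $5n^2q^5$ plants. The claimed bound is trivial if $m\le5120n^2$. Otherwise take $q=\lfloor(m/(5n^2))^{1/5}\rfloor$, choose distinct costs in the prescribed intervals, and add arbitrary plants until there are $m$. Since $q/2\ge(m/(5120n^2))^{1/5}$, Theorem 10 gives the bound.

For three customers, use Example 3.1 with $q=\lfloor\sqrt{m/6}\rfloor$. □

**Theorem 12** *Fix $n\ge3$, and let the $c_{ij}$ be independent with a common continuous distribution. For large $m$, with probability at least $1-1/m$,*
$$\operatorname{xc}(\widehat F)=\Omega\bigl((m/\log m)^{n/3}\bigr).$$
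*For $n=3$, the exponent can be raised to $3/2$.*

**Proof:**
Only the order of the costs matters, so we may regard the plants as independent uniform points of $[0,1)^n$. Use Example 3.2 for the first claim and Example 3.1 for the second.

Each selector or probe prescribes a box in the cube. In both examples, the strings defining a box have total length at most $h$, so its volume is at least $2^{-n}(2q)^{-h}$. The intervals used in any one coordinate are equal or disjoint. In both examples, the intervals of a box also determine its selector or probe. Hence the boxes are pairwise disjoint.

Choose the largest $q$ with $2^{-n}(2q)^{-h}\ge(2\ln m)/m$. There are then at most $m$ boxes, and each is empty with probability at most $m^{-2}$. If none is empty, Theorem 10 gives $\operatorname{xc}(\widehat F)\ge(q/2)^n$, where $q=\Theta((m/\log m)^{1/h})$. □

### 3.3. Further reductions of $\widehat F$

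The points $v(z)$ open probes that serve nobody. One might hope that discarding such solutions would restore a small description. The next theorem rules this out, with an unspecified constant in the exponent.

**Theorem 13** *There are constants $\delta,C'>0$ such that, for all large $n$ and all $m\ge n^{C'}$, some matrix $(c_{ij})$ has the following property. If a polytope $R\subseteq\widehat F$ contains an optimal solution of $(P)$ for every $f\ge0$, then $\operatorname{xc}(R)\ge m^{\delta n}$.*

**Proof:**
Let $X$ be the projection of $\widehat F$ onto the $x$-variables. Given a nonempty $S$, let $f$ be zero on $S$ and sufficiently large elsewhere. Every optimal solution then has the same $x$-part as $v^S$. Hence $R$ projects onto $X$, and it suffices to bound $\operatorname{xc}(X)$.

Take the system of Theorem 5 with $N=\lfloor n/(D+1)\rfloor$. The function $\theta=6\eta-2$ is nonnegative, has mean 1, and has degree at most 3. The functional of Theorem 5 takes the value $-1$ on $\theta+1$, so $\deg_+(\theta+1)>\gamma N$.

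Form a scheme with digits $z_1,\dots,z_N$. For $j\le N$, let $K_j=\{z_j\}$ and $W_j=(z_j)$. For each equation, take a customer with an empty word whose set consists of the three corresponding digits. Any remaining customers get empty sets and words. Condition (ii) holds.

Use no probes, so that $nq^3$ plants suffice. Let $q$ be the largest power of two with $nq^3\le m$. For $C'$ and $n$ large enough, $q\ge m^{1/4}\ge N^C$.

Each row of the matrix in Theorem 4, as a function of $z$, is nonnegative and has the form (6) with no probe terms. The inequalities defining $H$ in Lemma 8 involve only $x$, so $H$ projects onto a face of $X$. The linear functions that the lemma supplies for these rows also involve only $x$. Theorems 2 and 4 now give
$$\operatorname{xc}(X)\ge q^{\alpha(\gamma N-24)}\ge m^{\delta n}$$
for a suitable $\delta>0$. □

## 4. Upper bounds for $\widehat F$

### 4.1. A formulation of size $O(m^{n/2})$

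Assume $n\ge3$. Let $r_{ij}$ be the rank of $c_{ij}$ among the costs of customer $j$, the cheapest having rank 1. For $t\in\Gamma^0=\{1,\dots,m\}^n$, put $w_i(t)=\prod_j[t_j\le r_{ij}]$. Think of $t_j$ as the rank of the plant serving $j$. The vertices of $\widehat F$ are then exactly the 0-1 points that satisfy
$$x_{ij}=[t_j=r_{ij}],\qquad x_{ij}\le y_i\le w_i(t),\qquad i\in I,\ j\in J,\tag{8}$$
for some $t\in\Gamma^0$.

A *cell* is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_n\subseteq\Gamma^0$ of nonempty integer intervals. Let $\Phi\subseteq\mathbb Z^n$ be finite. To each $t$ associate the vector that lists, for every $\rho\in\Phi$, the $n$ factors $[t_j\le\rho_j]$ and their product. Let $R(\Gamma,\Phi)$ be the convex hull of these vectors over $t\in\Gamma$.

A *corner* of $\Gamma$ is a pair $(\rho,\{j,k\})$, with $\rho\in\Phi$ and $j\ne k$, such that both $[t_j\le\rho_j]$ and $[t_k\le\rho_k]$ are nonconstant on $\Gamma$. Let $\Phi_\Gamma$ be the set of $\rho$ that occur in a corner of $\Gamma$.

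**Lemma 14** $\operatorname{xc}(R(\Gamma,\Phi))\le\operatorname{xc}(R(\Gamma,\Phi_\Gamma))+n(|\Phi|+1)$.

**Proof:**
Cut each $\Gamma_j$ after the values $\rho_j$, $\rho\in\Phi_\Gamma$, to get *coarse* intervals. Cut it after all values $\rho_j$, $\rho\in\Phi$, to get at most $|\Phi|+1$ *fine* intervals.

A point of $R(\Gamma,\Phi_\Gamma)$ is the mean vector under some distribution of $t$ on $\Gamma$. The probability of each coarse interval is an affine function of this point. Add a nonnegative variable for each fine interval, and require the variables within each coarse interval to sum to its probability.

Every distribution gives a solution of this system. Conversely, given a solution, draw $t$ from a distribution representing its point of $R(\Gamma,\Phi_\Gamma)$. Then redraw each $t_j$ within its coarse interval, choosing fine intervals in proportion to the new variables. This preserves the coordinates belonging to $\Phi_\Gamma$ and makes the new variables the probabilities of the fine intervals.

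For $\rho\in\Phi\setminus\Phi_\Gamma$, at most one factor is nonconstant. The means of its factors and of their product are therefore affine functions of the new variables. □

Partitions into cells without corners go back to Overmars and Yap [14]. The next lemma is Chan's construction [5], and we include his argument in our notation.

**Lemma 15** *Let $U\ge2n(n-1)|\Phi|$. There is a tree of cells with root $\Gamma^0$ in which each inner node is partitioned into one or two children. Its leaves are exactly its nodes without corners, and a node at depth $l$ has at most $U2^{-2l/n}$ corners.*

**Proof:**
Give the corner $(\rho,\{j,k\})$ the weight $2^{(j+k)/n}$, which lies between 1 and 4. The total weight at the root is at most $U$.

At a node with corners, let $\tau$ be a weighted median of $\rho_1$ over the corners involving coordinate 1. Split the cell into the parts $t_1\le\tau$ and $t_1>\tau$. Each child keeps at most half the weight of these corners. If there are no such corners, make the cell its own only child.

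In each child, renumber coordinates $1,2,\dots,n$ as $n,1,\dots,n-1$. The weight of a corner involving the old coordinate 1 is multiplied by $2^{1-2/n}$, and every other weight by $2^{-2/n}$. Thus a child has at most $2^{-2/n}$ times the total weight of its parent. □

Inner nodes occur only at depths $l$ with $2^l\le U^{n/2}$. For $U\ge1$, there are therefore at most $2U^{n/2}$ leaves.

**Theorem 16** *For $n\ge3$, $e(m,n)\le26n(3n^3m)^{n/2}$. In particular, $e(m,3)=\Theta(m^{3/2})$.*

**Proof:**
Obtain $w_{ij}$ from $w_i$ by lowering its $j$th threshold by 1, and $w_i^0$ by lowering all its thresholds by 1. Let $\Phi$ consist of the threshold vectors of all $w_i$, $w_{ij}$ and $w_i^0$. Since $|\Phi|\le(n+2)m$, Lemma 15 applies with $U=3n^3m$.

Put $E(\Gamma)=\operatorname{xc}(R(\Gamma,\Phi_\Gamma))$. This is 0 at a leaf. At an inner node, $R(\Gamma,\Phi_\Gamma)$ is the hull of the polytopes $R(\Gamma',\Phi_\Gamma)$ over the children $\Gamma'$. Theorem 1 and Lemma 14 give
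$$E(\Gamma)\le\sum_{\Gamma'}E(\Gamma')+2n(|\Phi_\Gamma|+1)+2\le\sum_{\Gamma'}E(\Gamma')+5n|\Phi_\Gamma|.$$
Summing over the inner nodes, we obtain
$$E(\Gamma^0)\le5nU\sum_{l\ge0:\ 2^l\le U^{n/2}}2^{l(1-2/n)}\le\frac{5nU^{n/2}}{1-2^{-1/3}}\le25nU^{n/2}.$$
One more use of Lemma 14 describes $R(\Gamma^0,\Phi)$.

It remains to recover $\widehat F$. Each $x_{ij}=[t_j=r_{ij}]$ is the difference of two coordinates of $R(\Gamma^0,\Phi)$. For every $t$,
$$x_{ij}-(w_i-w_{ij})=x_{ij}(1-w_i)\ge0.$$
Setting all the left sides to zero gives the face spanned by those $t$ for which (8) has a solution. For such $t$, we have $\max_jx_{ij}=w_i-w_i^0$. Add the $2m$ inequalities
$$w_i-w_i^0\le y_i\le w_i,\qquad i\in I.$$

Every vertex of $\widehat F$ extends to a solution of this system. Conversely, any solution has $y_i=w_i-\lambda_iw_i^0$ for some $\lambda\in[0,1]^m$. Its $(x,y)$-part is then a convex combination, over values of $t$ spanning the face, of the points with assignment $x(t)$ and $y_i=w_i(t)-\lambda_iw_i^0(t)$. These points lie in $\widehat F$ by (8).

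The total number of inequalities is at most $25nU^{n/2}+n(|\Phi|+1)+2m\le26nU^{n/2}$. The last claim follows with Theorem 11. □

### 4.2. A prescribed number of open plants

The efficient region of the $p$-median problem is $\widehat F_p=\operatorname{conv}\{v^S:|S|=p\}$. For this polytope we can determine the leading term of the exponent.

**Theorem 17** *For fixed $n\ge3$, the maximum of $\operatorname{xc}(\widehat F_p)$ over all $p$ and all cost matrices is $\Omega(m^{(n-1)/2})$ and $O(m^{n/2+3})$.*

**Proof:**
*Upper bound.* Consider a leaf $\Gamma$ of the tree used for Theorem 16. For each plant $i$, the sign of $t_j-r_{ij}$ (negative, zero or positive) varies on $\Gamma$ for at most one $j$. Indeed, if it varied for both $j$ and $k$, one of $w_i,w_{ij},w_{ik},w_i^0$ would give a corner. Attach $i$ to that customer, or to customer 1 if there is none. On $\Gamma$, the values of $y_i$ permitted by (8) depend only on the coordinate of $t$ belonging to this customer.

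Build an acyclic network that treats $j=1,\dots,n$ in turn. It chooses $t_j\in\Gamma_j$ and then chooses a permitted $y_i$ for each plant attached to $j$, one at a time. A node records the step, the latest $t_j$ and the number of plants opened so far. Only final nodes with count $p$ lead to the sink.

The network has $O(m^3)$ arcs. Its unit flow polytope maps linearly onto the hull of the vertices of $\widehat F_p$ with $t\in\Gamma$. Applying Theorem 1 to the $O(m^{n/2})$ leaves gives the bound.

*Lower bound.* Let $q=\lfloor\sqrt m/n\rfloor$. Take one plant for each ordered pair of elements of $J\times\{1,\dots,q\}$, and pass to the face on which all other plants are closed. The *level* of a plant for customer $j$ is the largest $u$ such that $(j,u)$ belongs to its pair, or 0 if there is none. Choose costs so that plants of higher level are cheaper.

Choose $\sigma$ so that $Z=\{z\in\{1,\dots,q\}^n:\sum_jz_j=\sigma\}$ has at least $q^{n-1}/n$ elements, and let $p=\sigma^2$. At a vertex $v^S$, let $z_j$ be the level of the plant serving $j$. This is a linear function of $x$. With $V_z=\{(j,u):1\le u\le z_j\}$, we have $S\subseteq V_z\times V_z$. Hence $\sum_jz_j\ge\sigma$ is valid.

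At each vertex of the face where equality holds, $S=V_z\times V_z$. That is,
$$y_{((j,u),(k,u'))}=[u\le z_j]\,[u'\le z_k].$$
Every function of two coordinates of $z$, and so every $\varphi_A$, is therefore given at these vertices by an affine function of $y$. Each $z\in Z$ occurs, since we may open $V_z\times V_z$. Lemma 6, with $Q=\{0,\dots,q\}$, gives $\operatorname{xc}(\widehat F_p)\ge q^{n-1}/(n2^n)$ for large $m$. □

## 5. Conclusions

The cuts of Myung and Tcha cannot be extended to a complete system of size $\phi(n)m^{O(1)}$, even with auxiliary variables, although the unreduced polytope has such a description. The same obstacle is present for random costs and persists under further reductions that ignore the fixed costs. These results concern exact descriptions, and they do not limit the usefulness of individual FRRC's on a given instance.

We have determined the order of growth for three customers, and the leading term of the exponent when the number of open plants is prescribed. For $\widehat F$ with $n\ge4$, the exact exponent between $2n/5$ and $n/2$ remains open.
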